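# The Optimal Accuracy of Shared-Key Perturbations in Private Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a network can learn when its agents protect their broadcasts with perturbations computed from shared keys. For every pattern of trust and collusion, the optimal mean-square error is that of a trusted curator multiplied by the fractional clique cover number of the graph of overlaps between trusted sets. The converse holds for arbitrary nonlinear perturbations. It also shows that pairwise keys cannot improve the order of the error attained by additive noise. With larger groups of key holders, we construct a nonlinear perturbation that meets the converse using one broadcast per iteration and polynomial communication. On a network of $P$ agents it improves the known additive construction by a factor of up to order $\sqrt P$. The constant is sharp for aggregation at high privacy, and the rate is sharp for strongly convex learning without a global bound on the gradients. The main tool is a quadratic multiparty randomized encoding that is statistically private against every coalition.

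## I. Introduction

Consensus and diffusion strategies allow agents to fit a common model while keeping their data local [1]. Their messages still carry information about these data, and differential privacy [2] limits this information by adding noise. The cost depends on who adds the noise. A trusted curator perturbs an aggregate once. When $P$ agents trust nobody, each must protect itself, and the mean-square error (MSE) of a sum grows by a factor of order $P$ [3], [4].

Many schemes reduce this loss by correlating the perturbations. Graph-homomorphic noise cancels in the network centroid [5]. Rizk, Vlaski, and Sayed [6] make it cancel inside every neighbourhood by deriving it from pairwise keys, in the spirit of secure aggregation [7]. Noise that cancels exactly leaves the aggregate exposed, so other schemes retain a residual term [8], [9] or optimize the noise covariance [10]. All of them compute noise from shared seeds and add it to the messages. Their analyses describe particular constructions, and do not say what the best use of the seeds would be.

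The closest work on this question is by Ghazi, Kumar, Manurangsi, and Wang [11]. They let each agent trust its neighbours and require privacy against everybody else. They give an additive protocol whose error scales with the fractional domination number of the graph, and a lower bound in terms of its packing number. The two can differ by a factor of order $\sqrt P$.

Cryptographic methods suggest that more is possible. Hirt and Maurer [12] showed that interactive protocols can emulate a curator whenever any two trusted sets intersect. Doing so in a single broadcast calls for a quadratic multiparty randomized encoding [13] that remains private when all parties but one collude. Such encodings are known when oblivious-transfer correlations are distributed beforehand [14], [15]. Without them, Applebaum, Ishai, Karni, and Patra [16] obtained perfect privacy against two thirds of the parties and left full privacy open. We are not aware of a later solution.

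In this work, we find the optimal accuracy over all perturbations computed from fresh shared keys. It is governed by a fractional clique cover number $\chi^\star$, which lies between the two quantities of [11] and can be polynomially far from either. We first prove the converse. We then construct a fully private quadratic encoding with exponentially small statistical error, and use it to attain the converse for aggregation and for learning.

Two restrictions apply. The converse does not cover protocols that retain a key and adapt its use to messages computed from that same key. The construction satisfies concentrated differential privacy, and hence approximate privacy, but we do not establish pure privacy for it.

## II. Problem Setup

We consider a connected network of agents $p=1,\ldots,P$. Agent $p$ holds records $x_p=\{x_{p,n}\}_{n=1}^N$, and the network seeks

$$
w^o\triangleq\arg\min_{w\in\mathbb R^M}\frac1P\sum_{p=1}^P\Big\{J_p(w)\triangleq\frac1N\sum_{n=1}^NQ_p(w;x_{p,n})\Big\}.\tag{1}
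$$

We also study the underlying *aggregation* problem. There, agent $p$ holds $a_p\in\mathbb R^M$ with $\|a_p\|\le B$, and the network estimates $\sum_pa_p$.

### A. Modeling Conditions

**Assumption 1 (Convexity and smoothness).** The risks $J_p$ are $\nu$-strongly convex. For every record $x$, the loss $Q_p(\cdot;x)$ is convex and has a $\delta$-Lipschitz gradient. ∎

**Assumption 2 (Scale of the data).** For every record $x$, $\|\nabla Q_p(0;x)\|\le G$. ∎

The second condition concerns a single point, so quadratic losses are allowed.

### B. Trust and Keys

Trust is described by $K$ *requirements* $(p_j,T_j)$, where $p_j\in T_j\subseteq\{1,\ldots,P\}$. Requirement $j$ asks that agent $p_j$ be protected when all agents outside $T_j$ collude. Every agent has at least one requirement. The trust-graph model of [11] takes $T_p=\mathcal N_p$, the neighbourhood of $p$ including $p$. Protection against any $t$ colluders takes all sets of size $P-t$ that contain the protected agent.

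**Definition 1 (Shared-key scheme).** A scheme runs for finitely many stages. At stage $i$, each nonempty group $U$ of agents shares a key $z_{U,i}$. The keys are independent across groups and stages, and independent of the data. Agent $p$ broadcasts

$$
m_{p,i}=f_{p,i}\big(x_p,\{z_{U,i}\}_{U\ni p},m_{<i}\big),\tag{2}
$$

where $m_{<i}$ collects all earlier broadcasts. The output is a function of the broadcasts. Keys and messages take values in Borel spaces, and the key distributions and measurable maps $f_{p,i}$ are arbitrary. ∎

Singleton groups provide private coins, and a constant key counts as absent. Broadcasts are public, so they can be relayed over the network.

One stage can represent many iterations. Suppose each transmission is a function of the sender's data and keys plus a function of earlier transmissions. Subtracting the second term gives an equivalent one-stage scheme. On the quadratic losses used in our converse, this covers consensus and diffusion with additive key-derived noise, including noise correlated over time.

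Two datasets are *$p$-adjacent* if they differ in at most one record, held by agent $p$. For aggregation, adjacency means that only $a_p$ changes, by at most $\Delta\le B$ in norm.

**Definition 2 ($\rho$-Privacy).** Observer $j$ sees all broadcasts and all keys $z_{U,i}$ with $U\not\subseteq T_j$. Let $\mathbb P_j^x$ be the law of this view under data $x$. A scheme is $\rho$-private if

$$
D_\alpha(\mathbb P_j^{x'}\,\|\,\mathbb P_j^x)\le\alpha\rho\tag{3}
$$

for all $j$, all $p_j$-adjacent $x,x'$, and all $\alpha>1$. Here $D_\alpha$ is the Rényi divergence. ∎

This is zero-concentrated privacy [17]. It is preserved by post-processing, and its parameters add under adaptive composition. Pure $\epsilon$-privacy implies it with $\rho=\epsilon^2/2$.

A *clique* is a set $C$ of requirements whose trusted sets intersect pairwise. By linear programming duality, we can define

$$
\begin{aligned}
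\chi^\star&\triangleq\min\Big\{\sum_Cy_C:\ y\ge0,\ \sum_{C\ni j}y_C\ge1\ \text{for all }j\Big\}\\
&=\max\Big\{\sum_jv_j:\ v\ge0,\ \sum_{j\in C}v_j\le1\ \text{for all cliques }C\Big\}.
\end{aligned}\tag{4}
$$

Let $\tau^\star$ be the value of (4) when only the cliques $\{j:p\in T_j\}$, one for each agent $p$, are allowed. Let $\pi^\star$ be the largest number of pairwise disjoint trusted sets. Then

$$
1\le\pi^\star\le\chi^\star\le\tau^\star\le P.
$$

On a trust graph, $\pi^\star$ and $\tau^\star$ are the packing and fractional domination numbers of [11].

## III. Distributed Learning

### A. Limits of Shared-Key Perturbations

Call weights $v\ge0$ *admissible* if either of the following holds:

1. They are feasible in the maximization (4).
2. Every key is shared by at most $k$ agents, and $\sum_{j:p\in T_j}v_j\le1/k$ for every $p$.

For fixed data $x$, write $L_j^{x'}=d\mathbb P_j^{x'}/d\mathbb P_j^x$. The next result limits how well the information available to different observers can align.

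**Lemma 1 (Overlap inequality).** Run a $\rho$-private scheme on data $x$. For each $j$, let $\psi_j$ be a finite linear combination of the variables $L_j^{x'}-1$, with $x'$ ranging over datasets $p_j$-adjacent to $x$. For admissible weights,

$$
\mathbb E_x\Big(\sum_jv_j\psi_j\Big)^2\le\sum_jv_j\,\mathbb E_x\psi_j^2.\tag{5}
$$

*Proof.* See Appendix A. ∎

**Theorem 1 (MSE lower bound).** Consider any $\rho$-private shared-key scheme. Set $V=\chi^\star$, or $V=\max\{\chi^\star,\tau^\star/k\}$ if every key is shared by at most $k$ agents.

(a) Suppose the output $F$ estimates $\sum_pa_p$ with bias at most $\beta\le\Delta/2$ in every coordinate and at every input. Then its worst-case MSE is at least

$$
\frac{MV(\Delta-2\beta)^2}{e^{2\rho}-1}.\tag{6}
$$

(b) Let $\rho\le1$ and $Q_p(w;x)=\frac\nu2\|w\|^2-Gx^{\mathsf T}w$, with records $\|x\|\le1$. Every output $\widehat w$, biased or not, satisfies

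$$
\sup_x\mathbb E_x\|\widehat w-w^o\|^2\ge\frac{G^2}{160\,\nu^2P^2}\min\Big\{\frac{MV}{\rho N^2},\,V^2\Big\}.\tag{7}
$$

*Proof.* See Appendix B. ∎

With pairwise keys, as used in [6], [8], [9], we have $V\ge\tau^\star/2$. The additive protocol of [11] can also be run from pairwise keys, and it attains error of order $\tau^\star$ for scalar sums at a constant privacy level. No nonlinear use of pairwise keys improves that order. Any larger gain must come from larger groups.

### B. Pairwise Encodings

Give each trusted set its own seed. Within a clique, any two seeds are known to a common agent, although no agent need know three. Observer $j$ may know every seed except the $j$th. We therefore need to evaluate a function of all the seeds through messages that each depend on only two.

Consider $n$ *holders* with binary input strings $\xi=(\xi_1,\ldots,\xi_n)$ and independent random tapes. A *pairwise encoding* of $f(\xi)$ is a list of bits, each computed from the inputs and tapes of at most two holders, from which $f(\xi)$ can always be recovered.

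**Theorem 2 (Fully private pairwise encoding).** Let $f$ be any function between finite binary strings, with total Boolean formula size $s$. For every integer $\lambda\ge1$, it has a pairwise encoding of length $\mathrm{poly}(n,s,\lambda)$ with the following property. For every nonempty set $H$ of holders, the encoding and the tapes outside $H$ can be jointly simulated from $f(\xi)$ and the inputs outside $H$, within total variation distance $\mathrm{poly}(n,s)\,2^{-\lambda}$.

*Proof.* See Appendix C. ∎

After local preprocessing, each bit of our encoding is a quadratic polynomial over $\mathbb F_2$. Theorem 2 therefore gives a statistical solution to the full-privacy question of [16].

It also emulates a curator. Suppose the neighbourhoods of a trust graph intersect pairwise, and each agent gives its finitely encoded data and a seed to its neighbours. Let $f$ run any finite central mechanism, using the XOR of strings from all seeds as its coins. One broadcast round then releases the result, and each observer learns nothing further about the protected agent, up to the stated error. This requires no convexity.

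### C. Clique-Homomorphic Noise

For a general trust structure, we let each clique generate one noise vector that is hidden from all of its observers.

**Definition 3 (Clique-homomorphic process).** Fix cliques $C_1,\ldots,C_L$, with repetitions allowed, that cover every requirement at least $b$ times. Fix a grid step $h$, a modulus $q$, a probability $\gamma$, and a map $\Phi$ that turns uniform bits into approximately discrete Gaussian noise in $\mathbb Z_q^M$.

For each $j$, the key of $T_j$ contains an independent seed. For each $\ell$ with $j\in C_\ell$, this seed supplies a uniform mask $u_{j,\ell}\in\mathbb Z_q^M$, a uniform string $r_{j,\ell}$, and a tape for Theorem 2. The following broadcasts are simultaneous.

1. Agent $p$ rounds $a_p/h$ to $\bar a_p\in\mathbb Z^M$ and sends
$$
m_p=b\,\bar a_p+\sum_{j:p_j=p}\ \sum_{\ell:j\in C_\ell}u_{j,\ell}\pmod q.\tag{8}
$$
With probability $\gamma$, decided by private coins, it sends a uniform vector instead.

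2. For each $\ell$, the agents send a pairwise encoding of
$$
o_\ell=\Phi\Big(\bigoplus_{j\in C_\ell}r_{j,\ell}\Big)-\sum_{j\in C_\ell}u_{j,\ell}\pmod q.\tag{9}
$$
The holders are the requirements in $C_\ell$. A bit involving holders $j$ and $j'$ is sent by an agent in $T_j\cap T_{j'}$.

The output $F$ is $h/b$ times the representative of $\sum_pm_p+\sum_\ell o_\ell$ in $(-q/2,q/2]^M$. ∎

All masks cancel in the output. On a trust graph, the only preparation is that each agent privately sends a seed to its neighbours.

**Theorem 3 (Privacy and accuracy of aggregation).** For $\rho,\eta\in(0,1]$, the parameters can be chosen so that the process is $\rho$-private and $F=\sum_pa_p+g+e$, where

$$
\mathbb Eg=0,\qquad\mathbb E\|g\|^2\le(1+\eta)\frac{M\chi^\star\Delta^2}{2\rho},\qquad\mathbb E\|e\|^2\le\eta\Delta^2.\tag{10}
$$

The total length of the broadcasts is polynomial in $P$, $K$, $M$, $B/\Delta$, $1/\rho$, and $1/\eta$.

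*Proof.* See Appendix D. ∎

The bias is at most $\sqrt\eta\,\Delta$, so (6) and (10) agree, including the constant, as $\rho$ and $\eta$ tend to zero. The central Gaussian mechanism has error $M\Delta^2/(2\rho)$. Thus $\chi^\star$ is exactly the factor lost by having no curator. We do not claim an efficient method for solving (4), which is a one-time design problem. Any feasible cover gives the same guarantee with its weight in place of $\chi^\star$.

### D. Private Learning

Let $\Pi$ denote projection onto the ball of radius $G/\nu$ about the origin, and start from $w_0=0$. At iteration $i$, the agents run Definition 3 on $a_p=\nabla J_p(w_{i-1})$ with fresh keys, obtain $F_i$, and set

$$
w_i=\Pi\Big(w_{i-1}-\frac{\mu_i}{P}F_i\Big),\qquad\mu_i=\frac2{\nu(i+1)}.\tag{11}
$$

**Theorem 4 (MSE of private learning).** Under Assumptions 1 and 2, let $\rho\le1$ and $I=P^2N^2$. With privacy budget $\rho/I$ per iteration, the first $I$ iterations of (11) are $\rho$-private and

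$$
\mathbb E\|w_I-w^o\|^2\le116\Big(1+\frac\delta\nu\Big)^2\frac{G^2}{\nu^2}\cdot\frac{M\chi^\star}{\rho P^2N^2}.\tag{12}
$$

*Proof.* See Appendix E. ∎

Suppose the condition number $\delta/\nu$ is fixed and $N^2\ge M/(\rho\chi^\star)$. Then (7) and (12) show that, for every trust structure, the minimax MSE of shared-key learning is

$$
\Theta\Big(\frac{G^2}{\nu^2}\cdot\frac{M\chi^\star}{\rho P^2N^2}\Big).
$$

## IV. Analysis of Examples

The following table compares $\chi^\star$ with the quantities of [11].

| Trust structure | $\pi^\star$ | $\chi^\star$ | $\tau^\star$ |
|---|---|---|---|
| No trust | $P$ | $P$ | $P$ |
| One agent trusted by all | $1$ | $1$ | $1$ |
| Own row and column of a square array | $1$ | $1$ | $P/(2\sqrt P-1)$ |
| Any $t<P/2$ colluders | $1$ | $1$ | $P/(P-t)$ |
| Any $t\ge P/2$ colluders | $\lfloor P/(P-t)\rfloor$ | $P/(P-t)$ | $P/(P-t)$ |

The last value of $\chi^\star$ follows from the Erdős–Ko–Rado theorem: for $r\le P/2$, an intersecting family of $r$-subsets has at most $\binom{P-1}{r-1}$ members.

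The square array is the example with the largest gap in [11]. Pairwise keys lose a factor of order $\sqrt P$ on it, whereas clique-homomorphic noise matches the curator.

The packing number can also be far from the truth. Take a triangle-free graph on $n$ vertices with independence number $O(\sqrt{n\log n})$ [18]. Subdivide every edge by a new agent, and join all the new agents to one hub. The neighbourhoods of two original vertices intersect only if the vertices were adjacent. Giving each of them weight $1/2$ in (4) shows that $\chi^\star\ge n/2$. All other neighbourhoods contain the hub, so $\pi^\star=O(\sqrt{n\log n})$.

## V. Conclusion

The accuracy available from shared keys is determined by how economically the trusted sets can be covered by pairwise intersecting families. Additive noise has the optimal order when keys are pairwise. With neighbourhood keys, nonlinear noise can be polynomially better and still needs only one broadcast per iteration. Our encoding has a large polynomial overhead, and we have not tested it numerically. Reducing this overhead and attaining $\chi^\star$ in one round under pure privacy are left open.

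## Appendix A: Proof of Lemma 1

Fix $j$, $x'$, and a stage $i$. Condition on $m_{<i}$ and on the stage-$i$ keys seen by observer $j$. The messages of agents outside $T_j$ are then determined, and they are the same under $x$ and $x'$. Let $\ell_{j,i}^{x'}$ be the conditional likelihood ratio of the messages of $T_j$. It exists almost surely because (3) makes the two views mutually absolutely continuous. We have $L_j^{x'}=\prod_i\ell_{j,i}^{x'}$.

Let $\mathcal F_i$ be generated by *all* keys up to stage $i$. Given $\mathcal F_{i-1}$, the variable $\ell_{j,i}^{x'}-1$ has two properties.

1. It depends only on keys $z_{U,i}$ with $U\cap T_j\ne\emptyset$, since no other key enters the messages of $T_j$.
2. Its mean is zero given the keys $z_{U,i}$ with $U\not\subseteq T_j$. Indeed, the remaining keys are fresh, so the messages of $T_j$ follow the conditional law in the denominator of the ratio.

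The partial products of $L_j^{x'}$ therefore form an $\mathcal F_i$-martingale, which is square integrable by (3) with $\alpha=2$. Hence $\psi_j=\sum_iD_{j,i}$, where the martingale differences $D_{j,i}$ also have properties 1 and 2.

Condition on $\mathcal F_{i-1}$ and take the orthogonal Hoeffding decomposition [19] in the independent stage-$i$ keys:

$$
D_{j,i}=\sum_{\mathcal S}D_j^{\mathcal S}.
$$

Here $\mathcal S$ ranges over collections of groups that hold a key. Let $A_{\mathcal S}=\{j:D_j^{\mathcal S}\ne0\}$. For $j\in A_{\mathcal S}$, property 1 says that every group in $\mathcal S$ meets $T_j$. Property 2 says that some group in $\mathcal S$ is contained in $T_j$.

Take $j,j'\in A_{\mathcal S}$ and choose $U\in\mathcal S$ inside $T_j$. Since $U$ meets $T_{j'}$, so does $T_j$. Thus $A_{\mathcal S}$ is a clique, and all of its trusted sets meet the single group $U$. Either form of admissibility gives $\sum_{j\in A_{\mathcal S}}v_j\le1$. By Cauchy–Schwarz,

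$$
\Big(\sum_jv_jD_j^{\mathcal S}\Big)^2\le\sum_jv_j\big(D_j^{\mathcal S}\big)^2.
$$

Take expectations and sum over $\mathcal S$ and then over $i$, using orthogonality both times. This gives (5). ∎

## Appendix B: Proof of Theorem 1

By duality, there are admissible weights with $\sum_jv_j=V$. Put $\kappa=e^{2\rho}-1$. Condition (3) gives $\mathbb E_x(L_j^{x'}-1)^2\le\kappa$.

**Part (a).** Start from the zero input and fix a coordinate $d$. Let $\psi_j=L_j^{x'}-1$, where $x'$ sets coordinate $d$ of $a_{p_j}$ to $\Delta$. Every observer sees $F$, so

$$
\mathbb E_0[F_d\psi_j]=\mathbb E_{x'}F_d-\mathbb E_0F_d\ge\Delta-2\beta.
$$

Lemma 1 and Cauchy–Schwarz give $V(\Delta-2\beta)\le(V\kappa\,\mathbb E_0F_d^2)^{1/2}$. Squaring and summing over $d$ proves (6).

**Part (b).** We combine Lemma 1 with the van Trees argument [20], in the manner of score-based privacy lower bounds [21].

Let $S=\sum_{p,n}x_{p,n}$, so that $w^o=GS/(\nu PN)$. Put $F=\nu PN\widehat w/G$ and $\mathcal E=\sup_x\mathbb E_x\|F-S\|^2$, which we may assume is finite. Set $u_p=\sum_{j:p_j=p}v_j$. Admissibility gives $u_p\le1$.

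Draw $\theta\in[-\frac12,\frac12]^M$ with density $\prod_d2\cos^2(\pi\theta_d)$. This density vanishes on the boundary and has Fisher information $4\pi^2$ per coordinate. Given $\theta$, draw each record of agent $p$ independently as $\sigma/\sqrt M$, where the signs $\sigma_d\in\{\pm1\}$ are independent with means $u_p\theta_d$. Then

$$
\sum_d\partial_{\theta_d}\mathbb E[S_d\mid\theta]=NV\sqrt M.\tag{13}
$$

The functions $s_{p,d}(\sigma)=\sigma_d/(1+u_p\theta_d\sigma_d)$ have mean zero, are orthogonal in $d$, and have second moments at most $4/3$.

Fix $\theta$, $x$, and a record index $n$. Let $x'$ replace record $n$ of agent $p_j$ by an independent draw $\sigma'/\sqrt M$, and define

$$
\psi_{j,n,d}=\mathbb E_{\sigma'}\big[s_{p_j,d}(\sigma')(L_j^{x'}-1)\big].
$$

Bessel's inequality gives $\sum_d\mathbb E_x\psi_{j,n,d}^2\le4\kappa/3$. By Lemma 1,

$$
\sum_d\mathbb E_x\Big(\sum_jv_j\psi_{j,n,d}\Big)^2\le\frac{4V\kappa}3.\tag{14}
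$$

We also have $\mathbb E_x[(F_d-S_d)\psi_{j,n,d}]=\mathbb E_{\sigma'}[s_{p_j,d}(\sigma')\,\mathbb E_{x'}F_d]$. Differentiating the law of the data one record at a time, and then applying (14), yields

$$
\begin{aligned}
\sum_d\partial_{\theta_d}\mathbb E[F_d\mid\theta]
&=\sum_{n=1}^N\mathbb E_{x\mid\theta}\sum_d\mathbb E_x\Big[(F_d-S_d)\sum_jv_j\psi_{j,n,d}\Big]\\
&\le N\sqrt{4V\kappa\,\mathcal E/3}.
\end{aligned}\tag{15}
$$

Integration by parts in $\theta$ and Cauchy–Schwarz give

$$
\mathbb E\sum_d\partial_{\theta_d}\mathbb E[S_d-F_d\mid\theta]\le2\pi\sqrt{M\mathcal E}.\tag{16}
$$

Combining (13), (15), and (16),

$$
NV\sqrt M\le\sqrt{\mathcal E}\,\big(N\sqrt{4V\kappa/3}+2\pi\sqrt M\big).
$$

Therefore $\mathcal E\ge\min\{3MV/(16\kappa),\,N^2V^2/(16\pi^2)\}$. Since $\kappa\le7\rho$ for $\rho\le1$ and $16\pi^2<160$, rescaling proves (7). ∎

## Appendix C: Proof of Theorem 2

All arithmetic in this appendix is over $\mathbb F_2$. We call the holders in $H$ *hidden* and the others *exposed*.

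We use the following theorem of Ishai and Kushilevitz [22]. There is a vector $\widehat f(\xi,\omega)$ of polynomials of degree at most three, of size polynomial in $s$, from which $f(\xi)$ can always be recovered. For uniform $\omega$, its law depends only on $f(\xi)$.

### Step 1: Reduction to selection

Let $\omega$ be the sum of independent uniform strings, one from each holder. It is uniform given the exposed strings. Expanding, each coordinate of $\widehat f$ becomes a sum of $\mathrm{poly}(n,s)$ monomials $y_1y_2y_3$. Each factor is known to one holder, and missing factors are set to 1. We say that these holders play roles 1, 2, and 3. A holder may play several roles, with independent randomness for each.

For each monomial, the roles draw fresh uniform bits $r_1,r_2,r_3$, respectively. Define

$$
\phi^\star=y_1y_2+r_1+r_2,\qquad h^\star=\phi^\star y_3+r_3.
$$

Then

$$
y_1y_2y_3=h^\star+(r_1y_3+r_2y_3+r_3).\tag{17}
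$$

For each coordinate of $\widehat f$, let $R$ be the sum of the bracketed terms over its monomials. It suffices to reveal every pair $(\phi^\star,h^\star)$ and every $R$.

These values can be simulated exactly, jointly with the exposed randomness. If role 1 or 2 is hidden, $\phi^\star$ is a fresh uniform bit. Otherwise it is computable from exposed values. If role 3 is hidden, $h^\star$ is a fresh uniform bit. Otherwise it is computable from $\phi^\star$ and exposed values. Finally, $R$ is the coordinate of $\widehat f$ plus the corresponding bits $h^\star$, and $\widehat f$ can be sampled from $f(\xi)$.

We now condition on the inputs and on all randomness of this step, and encode each revealed value with fresh randomness.

### Step 2: Encoding $R$

Write $R=\sum_{a\le b}R_{ab}$, where $R_{ab}$ depends on holders $a$ and $b$. Each holder $a$ draws uniform bits $c_{a1},\ldots,c_{an}$ subject to a zero sum. Publish $R_{aa}+c_{aa}$ for all $a$, and $R_{ab}+c_{ab}+c_{ba}$ for all $a<b$. These bits sum to $R$.

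Entries that involve no hidden holder are computable from exposed values. Each hidden holder adds a uniform zero-sum vector to the entries that involve it, and any two hidden holders share an entry. The remaining entries are therefore uniform subject to their sum. This gives an exact simulation from $R$.

### Step 3: Encoding $(\phi^\star,h^\star)$

Role 3 knows the candidates $h_0=r_3$ and $h_1=y_3+r_3$, while roles 1 and 2 jointly determine which one must be revealed. We use a conditional disclosure of secrets [23] whose decoding does not expose their inputs. Each elementary copy leaks with constant probability, and secret sharing suppresses the leakage. Amplification of leaky encodings is also used in [24].

A *cell* is a pair $c=(c_1,c_2)\in\mathbb F_2^2\times\mathbb F_2^2$. For $c=((y,r),(y',r'))$, let $\phi(c)=yy'+r+r'$. The true cell is $c^\star=((y_1,r_1),(y_2,r_2))$, so $\phi(c^\star)=\phi^\star$. Give each of the 16 cells $\lambda$ *slots*.

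For each $o\in\{0,1\}$, role 3 splits $h_o$ into uniform additive shares, one for each slot of each cell with $\phi(c)\ne o$. Every slot thus carries one share $x$.

In each slot, let $e_1=\mathbb 1[c_1=c_1^\star]$ and $e_2=\mathbb 1[c_2=c_2^\star]$. These are known to roles 1 and 2, respectively. The roles draw fresh uniform bits:

- role 1 draws $t_1,a(0),a(1)$;
- role 2 draws $t_2,b(0),b(1)$;
- role 3 draws $W(0),W(1)$.

For $t\in\{0,1\}$, publish

$$
\begin{aligned}
A(t)&=a(t)+\mathbb 1[e_1=0\text{ or }t=t_1]\,(W(t)+x),\\
B(t)&=b(t)+\mathbb 1[e_2=0\text{ or }t=t_2]\,W(t).
\end{aligned}\tag{18}
$$

Also publish $\phi^\star$. Call a slot *open* if $\phi(c)\ne\phi^\star$. For an open slot, publish

$$
t^\star=(1+e_2)t_1+(1+e_1)t_2,\qquad a(t^\star),\qquad b(t^\star).\tag{19}
$$

For the other slots, publish zeros in place of (19). The bits $A$ involve roles 1 and 3, the bits $B$ involve roles 2 and 3, and the rest involve roles 1 and 2. The encoding is therefore pairwise.

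*Correctness.* An open slot has $c\ne c^\star$, so $(e_1,e_2)\ne(1,1)$. If $e_1=1$, then $t^\star=t_1$. If $e_2=1$, then $t^\star=t_2$. Both indicators in (18) thus equal 1 at $t^\star$, and

$$
A(t^\star)+a(t^\star)=W(t^\star)+x,\qquad B(t^\star)+b(t^\star)=W(t^\star).\tag{20}
$$

This reveals $x$. The shares in the open slots sum to $h_{\phi^\star}=h^\star$.

*Privacy.* The open shares are uniform subject to having sum $h^\star$, and the tables $W$ are independent and uniform. The simulator can sample both. If role 3 is exposed, it samples that role's entire tape instead. There are four cases.

1. **Roles 1 and 2 are hidden.** Every $t^\star$ is uniform. The published pads are uniform, and the entries at $t^\star$ follow from (20). Every other entry of $A$ and $B$ has its own unpublished pad and is uniform. The simulation is exact.

2. **Role 1 is hidden and role 2 is exposed.** The table $B$ is computable from $W$ and exposed values. In an open slot, $t^\star=t_2$ if $e_2=1$. If $e_2=0$, then $t^\star$ is uniform because it contains $t_1$. The pad $a(t^\star)$ is uniform, $A(t^\star)$ follows from (20), and all other entries of $A$ are independent and uniform. Nothing else depends on $t_1$, on $e_1$, or on an unopened share. The simulation is exact.

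3. **Role 2 is hidden and role 1 is exposed.** Replace $W$ by $W+x$, which is also uniform and independent of the shares. This exchanges roles 1 and 2 in (18) and (19), and case 2 applies.

4. **Roles 1 and 2 are exposed.** If role 3 is exposed too, everything can be computed directly. Suppose it is hidden. With probability $1-2^{-\lambda}$, some slot of the true cell has $t_1\ne t_2$. This event depends only on exposed tapes. That slot reveals only $W(t_1)+x$ and $W(t_2)$, which are uniform and independent of $x$. Its share belongs to the unselected candidate $h_{1+\phi^\star}$, whose remaining shares are then independent and uniform. On this event the simulation is exact.

Thus each monomial contributes at most $2^{-\lambda}$ to the simulation error. The encodings in Steps 2 and 3 are conditionally independent, so their errors add. Composing their simulators with that of Step 1 proves the theorem. ∎

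## Appendix D: Proof of Theorem 3

The discrete Gaussian with parameter $\sigma^2$ has mass proportional to $e^{-n^2/(2\sigma^2)}$ on $\mathbb Z$. By [25], it is centred and $\sigma^2$-sub-Gaussian, so its variance is at most $\sigma^2$. Its Rényi divergence of order $\alpha$ from a shift by an integer $d$ is at most $\alpha d^2/(2\sigma^2)$.

### Parameters

Put $\theta=\eta/8$. Draw $L=O(\chi^\star\theta^{-2}\log(2K))$ cliques independently from an optimal solution of (4), normalized to sum to one. By the Chernoff and union bounds, with positive probability every requirement is covered at least $L/((1+\theta)\chi^\star)$ times. Fix such a list, and let $b$ be its smallest coverage. Set

$$
h=\frac{\theta\Delta}{P\sqrt M},\qquad\rho'=\frac\rho{1+\theta},\qquad\sigma^2=\frac{b(1+\theta)^2\Delta^2}{2\rho'h^2}.
$$

Adjacent inputs give rounded vectors at distance at most $\Delta/h+\sqrt M\le(1+\theta)\Delta/h$.

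Take $q$ to be a power of two. In each coordinate, $\Phi$ compares a $\lambda$-bit number with the rounded cumulative probabilities of the discrete Gaussian modulo $q$. Its total variation error is at most $q2^{-\lambda}$ per coordinate. Parities, comparisons, and iterated sums have polynomial-size formulas, so (9) has formula size $\mathrm{poly}(M,K,q,\lambda)$. We choose $q$, $\gamma$, and $\lambda$ below, in that order.

### Accuracy

Couple the outputs of $\Phi$ with independent discrete Gaussian vectors $n_\ell$, and let $g=(h/b)\sum_\ell n_\ell$. Then $\mathbb Eg=0$ and

$$
\mathbb E\|g\|^2\le\frac{h^2}{b^2}LM\sigma^2\le(1+\theta)^4\frac{M\chi^\star\Delta^2}{2\rho}\le(1+\eta)\frac{M\chi^\star\Delta^2}{2\rho}.
$$

Rounding contributes at most $\theta\Delta/2$ to $\|e\|$. Let $Y=b\sum_p\bar a_p+\sum_\ell n_\ell$, and let $\widehat Y$ be the decoded integer vector. The fourth moments of $Y$ are polynomially bounded in the parameters of the theorem.

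Suppose no agent sends a uniform vector and the coupling succeeds. Then $\widehat Y\equiv Y\pmod q$, and

$$
|\widehat Y_d-Y_d|^2\le4Y_d^2\,\mathbb 1[|Y_d|\ge q/2]\le16Y_d^4/q^2.
$$

A polynomially large $q$ makes the contribution of this event to $(h/b)^2\,\mathbb E\|\widehat Y-Y\|^2$ at most $\theta^2\Delta^2$.

The complementary event has probability at most $P\gamma+LMq2^{-\lambda}$. Since $|\widehat Y_d|\le q/2$, Cauchy–Schwarz bounds its contribution by $\theta^2\Delta^2$ once $\gamma$ and $2^{-\lambda}$ are sufficiently small inverse polynomials. Hence

$$
\mathbb E\|e\|^2\le(\tfrac12+\sqrt2)^2\theta^2\Delta^2\le\eta\Delta^2.
$$

### Privacy

Fix $j$ and write $p=p_j$. Enlarge the observer's view to include every seed except the $j$th, and the private coins of all agents other than $p$. These determine the encodings for cliques that do not contain $j$. Together with the fixed inputs of the other agents, they also determine those agents' messages (8).

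Apply Theorem 2 with $H=\{j\}$ to each remaining clique, and replace its sampled noise by $n_\ell$. The resulting *ideal* view is within total variation distance

$$
\zeta=L\cdot\mathrm{poly}(M,K,q,\lambda)\,2^{-\lambda}
$$

of the real one.

In the ideal view, the vectors $o_\ell$ with $j\in C_\ell$ are independent, uniform, and independent of the noise, because each contains its own mask $u_{j,\ell}$. Adding them to (8) and subtracting known terms gives

$$
b\,\bar a_p+\sum_{\ell:j\in C_\ell}n_\ell\pmod q.
$$

At least $b$ noise vectors appear. The ideal view, including the random replacement of $m_p$, is therefore a post-processing of $b$ independent releases $\bar a_p+n_\ell$. By the choice of $\sigma^2$, it satisfies (3) with parameter $\rho'$.

It remains to absorb $\zeta$. This is the purpose of mixing with a uniform message, a standard device. Given all seeds, $m_p$ takes every value with probability at least $\gamma q^{-M}$. Let $\mathbb P,\mathbb P'$ be the real laws under adjacent inputs. Their ratio $r=d\mathbb P/d\mathbb P'$ lies in $[1/\Lambda,\Lambda]$, where $\Lambda=q^M/\gamma$. Extend $r$ by 1 outside their support.

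If $\alpha\ge(\ln\Lambda)/\rho'$, then $D_\alpha(\mathbb P\|\mathbb P')\le\ln\Lambda\le\alpha\rho'$.

For smaller $\alpha$, let $\mathbb Q,\mathbb Q'$ be the ideal laws. Young's inequality gives

$$
\alpha\,\mathbb E_{\mathbb Q}r^{\alpha-1}-(\alpha-1)\,\mathbb E_{\mathbb Q'}r^\alpha\le\mathbb E_{\mathbb Q'}\Big(\frac{d\mathbb Q}{d\mathbb Q'}\Big)^\alpha\le e^{\alpha(\alpha-1)\rho'}.
$$

With the real laws in place of the ideal ones, the left side equals $\mathbb E_{\mathbb P'}r^\alpha$. The functions $r^{\alpha-1}$ and $r^\alpha$ have oscillations at most $2(\alpha-1)\Lambda^\alpha\ln\Lambda$ and $\Lambda^\alpha$, respectively. Therefore

$$
\mathbb E_{\mathbb P'}r^\alpha\le e^{\alpha(\alpha-1)\rho'}+\alpha(\alpha-1)\,\zeta\Lambda^\alpha(2\ln\Lambda+1).
$$

Taking logarithms,

$$
D_\alpha(\mathbb P\|\mathbb P')\le\alpha\Big(\rho'+\zeta\,e^{(\ln\Lambda)^2/\rho'}(2\ln\Lambda+1)\Big).
$$

Since $\ln\Lambda$ is polynomially bounded, a polynomially large $\lambda$ makes this at most $\alpha\rho$. Theorem 2 then gives the communication bound. ∎

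## Appendix E: Proof of Theorem 4

Strong convexity and Assumption 2 give $\|w^o\|\le G/\nu$. On that ball, every loss gradient has norm at most $G_1=G(1+\delta/\nu)$. Apply Theorem 3 with $B=2G_1$, $\Delta=2G_1/N$, $\eta=1$, and budget $\rho/I$. The iterates are public and the keys are fresh, so composition proves privacy.

Put $\mathcal E_0=M\chi^\star\Delta^2/(\rho\nu^2P^2)$, and let $J$ be the aggregate risk in (1). Given the past,

$$
F_i/P=\nabla J(w_{i-1})+(g_i+e_i)/P,
$$

where $g_i$ has mean zero and

$$
\frac{\mathbb E\|g_i\|^2}{P^2}\le\nu^2\mathcal E_0I,\qquad\frac{\mathbb E\|e_i\|^2}{P^2}\le\nu^2\mathcal E_0,\qquad G_1^2\le\frac{\nu^2\mathcal E_0I}4.
$$

In particular, $\mathbb E\|F_i/P\|^2\le7\nu^2\mathcal E_0I$.

Let $d_i=\mathbb E\|w_i-w^o\|^2$. We use nonexpansiveness of $\Pi$, strong convexity, and the inequality $2ab\le\nu a^2+b^2/\nu$ for the cross term with $e_i$. They give

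$$
d_i\le(1-\mu_i\nu)d_{i-1}+\mu_i\nu\,\mathcal E_0+7\mu_i^2\nu^2\mathcal E_0I.
$$

Substituting $\mu_i\nu=2/(i+1)$ and multiplying by $i(i+1)$,

$$
i(i+1)d_i\le i(i-1)d_{i-1}+2i\,\mathcal E_0+28\,\mathcal E_0I.
$$

Summing over $i=1,\ldots,I$ yields $d_I\le29\,\mathcal E_0$, which is (12). ∎
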